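# A short consistency proof for partial least squares in single-index models with normal predictors

Claude

*Autonomous unpublished manuscript*

**Summary.** Naik and Tsai showed that partial least squares (PLS) estimates the coefficient vector of a single-index model consistently up to a scalar. They assumed a fixed number of non-degenerate normal predictors, two moment conditions on the link, consistent sample covariances and a number of factors $q$ equal to the number $M$ of distinct relevant eigenvalues. Under the same assumptions we give a self-contained proof, in which one application of the Cauchy–Schwarz inequality compares PLS with an explicit vector. The proof needs no rank calculation, no limit of an inverted Krylov matrix and no projection identity. It applies without change to any $q\ge M$, and it gives almost sure convergence for independent identically distributed observations.

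*Keywords*: Conjugate gradients; Consistency; Krylov sequence; Partial least squares; Single-index models

## 1. Introduction

Partial least squares (PLS) regresses a response on a few linear combinations of the predictors, called factors. Brillinger (1983) found that, with normal predictors, ordinary least squares estimates the coefficients of a single-index model up to a scalar, although the link is unknown. Naik and Tsai (2000), proposition 1, obtained this property for PLS when the number of factors equals the number of distinct relevant eigenvalues. Following Helland and Almøy (1994), they passed to the limit in the closed form of the estimator and identified the limit by a projection argument. That route requires the population Krylov matrix to have full column rank.

In this paper we prove their result, under their assumptions, without forming that matrix. We write down one linear combination of the sample Krylov vectors that converges to the target. The normal equations then force PLS to approach it.

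The tools are classical. Our treatment of the link is Brillinger's. The inequality that we use is the Galerkin orthogonality argument associated with Céa (1964). The polynomial comes from the finite termination theory of conjugate gradients (Nocedal and Wright (1999), chapter 5), a method whose connection with PLS is described by Wold *et al.* (1984) and Phatak and de Hoog (2002). Delaigle and Hall (2012) used a similar polynomial for population PLS.

The closest earlier work is that of del Val *et al.* (2023), theorems 2 and 3. For a fixed sample, they expressed ordinary least squares through a polynomial in the sample covariance matrix, and they bounded its distance from PLS by using trial polynomials; see also Blazère *et al.* (2014). Conjugate gradient methods have also given consistency in harder settings (Blanchard and Krämer, 2010; Singer *et al.*, 2016), through longer arguments that involve stopping rules. Our contribution is to notice that a single non-random polynomial, built from the population eigenvalues and applied to the sample moments, suffices for the theorem of Naik and Tsai.

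Section 2 gives the model, the estimator and the proof, followed by a comparison with the earlier argument. Section 3 illustrates the proof on three covariance structures, and Section 4 concludes.

## 2. Model structure, partial least squares and consistency

### 2.1. Single-index model

Let each observation $(x_i,y_i)$, $i=1,\ldots,n$, be distributed as $(x,y)$, where

$$y=g(U)+\epsilon,\qquad U=\beta_0+x'\beta. \tag{1}$$

Here $g$ is unknown, $\beta$ is a non-zero $p\times1$ vector and $p$ is fixed. The vector $x$ is normal with positive definite covariance matrix $\Sigma$. The error $\epsilon$ has mean 0 and finite variance and is independent of $x$. We suppose throughout that

$$E|g(U)|<\infty,\qquad E|U g(U)|<\infty, \tag{2}$$

and we put $k=\operatorname{cov}\{g(U),U\}/\operatorname{var}(U)$ and $\sigma=\operatorname{cov}(x,y)$. The existence of $\sigma$ follows from these assumptions alone, as step (a) below shows.

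### 2.2. Partial least squares

Let $S$ and $s$ be the sample counterparts of $\Sigma$ and $\sigma$, and let $\hat R=(s,Ss,\ldots,S^{q-1}s)$. PLS with $q$ factors is the least squares regression, with an intercept, of $y_i$ on $\hat R'x_i$ (Helland, 1988). Thus $\hat\beta_{\rm PLS}$ lies in the column space of $\hat R$ and solves the normal equations

$$\hat R'(S\hat\beta_{\rm PLS}-s)=0. \tag{3}$$

As in every least squares problem a solution exists, and any solution may be used below. Whenever the inverse exists, the solution is

$$\hat\beta_{\rm PLS}=\hat R(\hat R'S\hat R)^{-1}\hat R's, \tag{4}$$

which is the form used by Naik and Tsai (2000). Their two remaining hypotheses are as follows.

*Assumption 1.* As $n\to\infty$, $(S,s)\to(\Sigma,\sigma)$ in probability.

*Condition 1.* For some $M\ge1$ we have $\sigma=\sum_{j=1}^M\alpha_jv_j$, where $\Sigma v_j=\lambda_jv_j$, the $\lambda_j$ are distinct and no $\alpha_jv_j$ is zero.

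The $\lambda_j$ are called the relevant eigenvalues. Condition 1 implies that $\sigma\ne0$, so nothing was lost by excluding $\beta=0$.

*Proposition 1.* In model (1), suppose that the moment conditions (2), assumption 1 and condition 1 hold, and let $q\ge M$. Then $k\neq0$ and $\hat\beta_{\rm PLS}\to k\beta$ in probability. If the observations are independent, assumption 1 holds automatically and the convergence is almost sure.

*Proof.*

(a) Write $x=cU+z$ with $c=\Sigma\beta/\operatorname{var}(U)$. Then $z$ and $U$ are jointly normal and uncorrelated, so $z$, $U$ and $\epsilon$ are independent. Hence $z$ is independent of $y$, both $zy$ and $Uy$ are integrable by conditions (2), and

$$\sigma=c\operatorname{cov}(U,y)=k\Sigma\beta .$$

In particular $k\ne0$.

(b) The polynomial

$$h(t)=\frac1t\Big\{1-\prod_{j=1}^M\Big(1-\frac t{\lambda_j}\Big)\Big\}$$

has degree $M-1$ and satisfies $h(\lambda_j)=1/\lambda_j$. Put $b=h(S)s$. By assumption 1,

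$$b\to h(\Sigma)\sigma=\sum_{j=1}^M\frac{\alpha_j}{\lambda_j}v_j=\Sigma^{-1}\sigma=k\beta$$

in probability, and therefore $s-Sb\to0$.

(c) Because $q\ge M$, the vector $d=\hat\beta_{\rm PLS}-b$ lies in the column space of $\hat R$, so equation (3) gives $d'S\hat\beta_{\rm PLS}=d's$. With $\lambda_{\min}$ denoting the smallest eigenvalue,

$$\lambda_{\min}(S)\,\|d\|^2\le d'Sd=d'(s-Sb)\le\|d\|\,\|s-Sb\|. \tag{5}$$

Since $\lambda_{\min}(S)\to\lambda_{\min}(\Sigma)>0$, we obtain $d\to0$, and so $\hat\beta_{\rm PLS}\to k\beta$.

For independent observations, the strong law of large numbers applies to $x$, $y$, $xx'$ and $xy$. Then $(S,s)\to(\Sigma,\sigma)$ almost surely, and all the limits above hold almost surely. $\square$

The case $q=M$ is proposition 1 of Naik and Tsai (2000), including the strong consistency mentioned at the end of their proof.

The bound $\|d\|\le\|s-Sb\|/\lambda_{\min}(S)$ does not involve $q$. Convergence in probability therefore also holds for any data-dependent choice $\hat q$ with $P(\hat q\ge M)\to1$. Moreover, $b$ and $s-Sb$ are fixed polynomials in the entries of $(S,s)$. Hence, if $S-\Sigma$ and $s-\sigma$ are $O_p(n^{-1/2})$, so is $\hat\beta_{\rm PLS}-k\beta$, uniformly in $q\ge M$.

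### 2.3. Comparison with the projection argument

Let $R=(\sigma,\Sigma\sigma,\ldots,\Sigma^{q-1}\sigma)$. Besides Brillinger's identity, which is step (a), the earlier proof rests on three facts for $q=M$:

(i) $R'\Sigma R$ is non-singular, so that expression (4) converges to $R(R'\Sigma R)^{-1}R'\sigma$;

(ii) $\Sigma^{-1}\sigma$ lies in the column space of $R$;

(iii) the limit in fact (i) equals $\Sigma^{-1}\sigma$, by projection onto the column space of $\Sigma^{1/2}R$.

The published proof is brief because it cites Brillinger's identity, leaves fact (i) implicit and states fact (ii) without details. The shortest completion known to us obtains facts (i) and (ii) by computing the dimension of the Krylov space (as in Krämer (2005), lemma 3), and fact (iii) by substituting $\sigma=\Sigma R\gamma$ for a suitable vector $\gamma$. It still needs the rank of $R$, the limit of the inverse and the evaluation of that limit.

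Our proof keeps only an explicit form of fact (ii), and it replaces the rest by inequality (5). The rank calculation has been removed, and is not concealed elsewhere. Steps (b) and (c) use neither the distinctness of the $\lambda_j$ nor the non-vanishing of the $\alpha_j$. They also remain valid for $q>M$, where fact (i) is false because all the columns of $R$ lie in the span of $v_1,\ldots,v_M$.

The unused parts of condition 1 answer two separate questions: whether the estimator can be written in the form (4), and whether fewer than $M$ factors would suffice. We record the standard answers (compare Helland (1990)). Proposition 1 does not depend on them.

*Proposition 2.* In model (1), suppose that conditions (2), assumption 1 and condition 1 hold, and fix $q$ with $1\le q\le M$. Then the inverse in expression (4) exists with probability tending to 1, and almost surely for all large $n$ if the observations are independent. If $q<M$, then $\hat\beta_{\rm PLS}$ converges in probability to a vector that is not a multiple of $\beta$.

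*Proof.* For a polynomial $f$, the vector $f(\Sigma)\sigma=\sum_j\alpha_jf(\lambda_j)v_j$ vanishes only if $f$ has the $M$ roots $\lambda_1,\ldots,\lambda_M$. Hence $R$ has rank $q$, and $\hat R'S\hat R$ tends to the non-singular matrix $R'\Sigma R$. This proves the first claim and shows that $\hat\beta_{\rm PLS}\to\beta_q=R(R'\Sigma R)^{-1}R'\sigma$.

The first row of $R'\Sigma\beta_q=R'\sigma$ reads $\sigma'\Sigma\beta_q=\sigma'\sigma>0$, so $\beta_q\ne0$. If $\beta_q$ is a multiple of $\beta$, then $\Sigma^{-1}\sigma=k\beta=f(\Sigma)\sigma$ for some $f$ of degree less than $q$. The non-zero polynomial $1-tf(t)$ then has $M$ roots and degree at most $q$, which forces $q\ge M$. $\square$

## 3. Examples

We consider the three covariance structures in the simulations of Naik and Tsai (2000), with $p=5$. In each case the observations are independent, and the link satisfies conditions (2) with $k\ne0$. Since $\sigma=k\Sigma\beta$, the number $M$ counts the eigenspaces of $\Sigma$ on which $\beta$ has a non-zero projection.

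### 3.1. Two correlated predictors

Let the first four predictors be independent $N(0,1)$, and let the fifth be the fourth plus an independent $N(0,\delta^2)$ variable, with $\delta\ne0$ fixed. The eigenvalues of $\Sigma$ are 1 and the two roots of $t^2-(2+\delta^2)t+\delta^2$. Thus $M\le3$ for every $\beta$, and proposition 1 shows that three factors give consistency up to scale. We do not need to determine whether $M$ is 1, 2 or 3.

### 3.2. Equally correlated predictors

Let the predictors have unit variances and common correlation $\rho$, with $0<\rho<1$. The distinct eigenvalues are $\lambda_1=1+4\rho$ and $\lambda_2=1-\rho$. When both are relevant, the comparison vector is

$$b=\frac{(2+3\rho)s-Ss}{(1+4\rho)(1-\rho)}.$$

For $q=2$ and eigenvectors of unit length, the matrix that the projection argument inverts has determinant

$$\det(R'\Sigma R)=25\rho^2\alpha_1^2\alpha_2^2\lambda_1\lambda_2 .$$

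At $\rho=0$ that matrix is singular. The comparison vector becomes $b=2s-Ss$, which still converges to $k\beta$, and inequality (5) applies as before.

### 3.3. Independent predictors

If $\Sigma=I$, then $M=1$, $h=1$ and $b=s$. For positive definite $S$, inequality (5) gives

$$\|\hat\beta_{\rm PLS}-s\|\le\|(I-S)s\|/\lambda_{\min}(S)$$

for every $q\ge1$, so any number of factors gives the limit $k\beta$. With several responses, each following its own single-index model, this applies to PLS fitted to each response separately.

## 4. Conclusions

For a fixed number of non-degenerate normal predictors, and under the other assumptions of Naik and Tsai (2000), consistency of PLS up to scale follows from a decomposition of the predictor vector, one polynomial and one inequality. The argument covers every $q\ge M$, and proposition 2 shows that no smaller fixed number of factors suffices. We have not treated a growing number of predictors or joint algorithms for several responses, and we have not shown that any particular selection criterion satisfies $P(\hat q\ge M)\to1$.
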